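**A SHORT PROOF OF THE ASYMPTOTIC EQUIVALENCE OF PROBABILISTIC PROGRAMS AND PENALTY PROBLEMS**

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

Branda and Dupačová showed that a program with a joint probabilistic constraint and its expected penalty reformulation are asymptotically equivalent. Their assumptions are a compact decision set, continuous data, a moment bound on the penalty, an almost surely feasible decision, and zero probability of any constraint being active at a given decision. We give a short, self-contained proof of their whole theorem. A single application of Dini's theorem shows that the violation probability and the penalty term both tend to zero. It replaces the convergence theory of the penalty function method, the Chebyshev estimate, and a limit passage for distribution functions that vary with the solution.

Key words: Probabilistic constraints, penalty functions, asymptotic equivalence, Dini's theorem

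AMC 2000: 90C15, 90C31

## 1 Modeling background

Let $\omega$ be a random vector with a fixed probability distribution $P$, and let $E$ denote expectation under $P$. A decision $x\in\mathcal X\subset\mathbb R^n$ has expected cost $F(x)=Ef(x,\omega)$. It should comply with the random constraints $g_k(x,\omega)\le 0$, $k=1,\dots,m$, where the $g_k$ are real valued and measurable in $\omega$. We write $g=(g_1,\dots,g_m)$ and $[a]^+=\max\{a,0\}$. The two models below differ in how they treat violations of these constraints.

### 1.1 Probabilistic programs

The first model limits the *probability of a violation*,

$$p(x):=P\big(\max_k g_k(x,\omega)>0\big).$$

For a level $\varepsilon$ it reads

$$\psi_\varepsilon:=\min\{F(x)\,:\,x\in\mathcal X,\ p(x)\le\varepsilon\}. \tag{1}$$

The levels of practical interest are $\varepsilon\in(0,1)$, but we admit every $\varepsilon\ge0$. For $\varepsilon=0$ the constraints must hold almost surely, and for $\varepsilon\ge1$ they impose nothing.

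### 1.2 Penalty problems

The second model charges for violations. A *penalty function* is a continuous $\vartheta:\mathbb R^m\to\mathbb R_+$ which vanishes on $\mathbb R^m_-$ and nowhere else. With the *expected penalty*

$$V(x):=E\,\vartheta(g(x,\omega))$$

and a parameter $N>0$, the problem is

$$\varphi_N:=\min_{x\in\mathcal X}\,[F(x)+NV(x)]. \tag{2}$$

Its feasible set does not depend on $P$. For this reason (2) is used in [5] as a substitute for (1) in the construction of contamination bounds.

## 2 Probabilistic programs and their penalty approximations

The asymptotic equivalence of (1) and (2) goes back to Ermoliev, Ermolieva, MacDonald and Norkin [6], who treated $\vartheta(u)=\sum_k[u_k]^+$. Branda and Dupačová [5, Theorem 1] extended it to general nondecreasing penalty functions, and this is the result we prove. Branda later studied several joint constraints [2], generalized integrated chance constraints [3] and discrete distributions [4].

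Throughout, $x_\varepsilon$ and $x_N$ are arbitrary optimal solutions of (1) and (2), respectively. The bounds in the theorem involve a level $\varepsilon(N)$ which may be zero, for instance when all $g_k\equiv-1$. To include this case we set $1/0=\infty$, $\varphi_\infty:=\psi_0$ and $\beta(0):=0$.

**Theorem 1** *Let $\mathcal X\neq\emptyset$ be compact, $F$ continuous and $\vartheta$ a penalty function. Suppose that*

- *(i) almost surely, all functions $g_k(\cdot,\omega)$ are continuous;*
- *(ii) $\vartheta(g(x,\omega))\le C(\omega)$ for all $x\in\mathcal X$, where $EC^{1+\kappa}<\infty$ for some $\kappa>0$;*
- *(iii) $V(x')=0$ for some $x'\in\mathcal X$;*
- *(iv) $P(g_k(x,\omega)=0)=0$ for every $k$ and every $x\in\mathcal X$.*

*Let $\gamma=\kappa/(2(1+\kappa))$, and for $N>0$, $\varepsilon>0$ define*

$$\varepsilon(N)=p(x_N),\qquad \alpha(N)=NV(x_N),\qquad \beta(\varepsilon)=\varepsilon^{-\gamma}V(x_\varepsilon).$$

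*Then both problems have optimal solutions. Given $\varepsilon\in(0,1)$, for all sufficiently large $N$ every optimal solution of (2) is feasible for (1). For all $N>0$,*

$$\begin{array}{rcccl}
\varphi_{1/\varepsilon(N)^\gamma}-\beta(\varepsilon(N))&\le&\psi_{\varepsilon(N)}&\le&\varphi_N-\alpha(N),\\[2pt]
\psi_{\varepsilon(N)}+\alpha(N)&\le&\varphi_N&\le&\psi_{1/N^{1/\gamma}}+\beta(1/N^{1/\gamma}),
\end{array}\tag{3}$$

*and*

$$\lim_{N\to\infty}\alpha(N)=\lim_{N\to\infty}\varepsilon(N)=\lim_{\varepsilon\to0_+}\beta(\varepsilon)=0. \tag{4}$$

Besides dominated convergence and Hölder's inequality, the proof needs only Dini's theorem [8, Theorem 7.13]: *continuous functions $h_N$ on a compact set which decrease pointwise to $0$ converge to $0$ uniformly.* (For any $\eta>0$ the open sets $\{h_N<\eta\}$ increase and cover the compact set, so one of them is the whole set.)

**Proof:**

*Step 1. Continuity.* Let $I(x,\omega)$ be the indicator of $\max_k g_k(x,\omega)>0$, so that $p(x)=EI(x,\omega)$. Since $\vartheta(g(x,\omega))>0$ exactly when $I(x,\omega)=1$, the functions $p$ and $V$ have the same zeros.

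Fix $x\in\mathcal X$. By (i) and (iv), for almost every $\omega$ each $g_k(\cdot,\omega)$ is continuous and has constant sign near $x$. Thus $I(\cdot,\omega)$ and $\vartheta(g(\cdot,\omega))$ are continuous at $x$. Dominated convergence, with majorants $1$ and $C$, shows that $p$ and $V$ are continuous on $\mathcal X$. The feasible sets of (1) and (2) are therefore compact, and they contain $x'$. Hence both minima are attained.

*Step 2. The limits of $\varepsilon(N)$ and $\alpha(N)$.* The continuous functions

$$h_N(x):=\Big[\psi_0-F(x)+p(x)-\tfrac N2V(x)\Big]^+$$

decrease pointwise to $0$ on $\mathcal X$ as $N\to\infty$. This is clear if $V(x)>0$. If $V(x)=0$, then $p(x)=0$ and hence $F(x)\ge\psi_0$, so $h_N(x)=0$.

An optimal solution of (1) at level $0$ pays no penalty, so $F(x_N)+\alpha(N)=\varphi_N\le\psi_0$. That is, $\psi_0-F(x_N)\ge\alpha(N)$. By Dini's theorem,

$$\varepsilon(N)+\tfrac12\alpha(N)\ \le\ h_N(x_N)\ \le\ \max_{\mathcal X}h_N\ \longrightarrow\ 0. \tag{5}$$

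This gives the first two limits in (4). The maximum does not depend on the choice of $x_N$, so the feasibility assertion follows too.

*Step 3. The limit of $\beta(\varepsilon)$.* Put $c=(EC^{1+\kappa})^{1/(1+\kappa)}$. By Hölder's inequality,

$$V(x_\varepsilon)\le E\big[C(\omega)I(x_\varepsilon,\omega)\big]\le c\,p(x_\varepsilon)^{\kappa/(1+\kappa)}\le c\,\varepsilon^{2\gamma}.$$

Hence $0\le\beta(\varepsilon)\le c\,\varepsilon^\gamma\to0$.

*Step 4. The bounds.* The point $x_N$ is feasible for (1) at level $\varepsilon(N)$, and $x_\varepsilon$ is feasible for (2). Therefore

$$\psi_{\varepsilon(N)}\le F(x_N)=\varphi_N-\alpha(N),\qquad
\varphi_{\varepsilon^{-\gamma}}\le F(x_\varepsilon)+\varepsilon^{-\gamma}V(x_\varepsilon)=\psi_\varepsilon+\beta(\varepsilon).$$

The first relation appears twice in (3). The second gives the other two inequalities on taking $\varepsilon=\varepsilon(N)$ and $\varepsilon=N^{-1/\gamma}$. If $\varepsilon(N)=0$, the required inequality reads $\psi_0\le\psi_0$. ∎

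The proof does not use the monotonicity of $\vartheta$ assumed in [5]. It also justifies the convention $\varphi_\infty=\psi_0$, because

$$h_N(x_N)=(\psi_0-\varphi_N)+\varepsilon(N)+\tfrac12\alpha(N)$$

is a sum of nonnegative terms, so that $\varphi_N\to\psi_0$.

Steps 3 and 4 are the arguments of [5], and Step 1 is the standard continuity argument for expectation and probability functions. The simplification lies in Step 2. In [5] the same conclusions are reached in three stages:

- The convergence theorem of the penalty function method [1, Theorem 9.2.2] is cited to obtain $\alpha(N)\to0$ and $\delta_N:=V(x_N)\to0$.
- The violation event is split at the height $\sqrt{\delta_N}$, and the upper part is estimated by Chebyshev's inequality.
- For the lower part one needs
$$G(x_N,\sqrt{\delta_N})-G(x_N,0)\to0, \tag{6}$$
where $G(x,\cdot)$ is the distribution function of $\vartheta(g(x,\omega))$.

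Inequality (5) replaces all three. Monotone convergence on a compact set is a familiar tool for minimization problems, cf. [7, Chapter 7], and comparing two values of the penalty parameter is a classical device, cf. [1, Section 9.2]. What we add is to place $p$ inside the monotone family $h_N$. This is possible because $p$ vanishes wherever $V$ does, and it makes a separate estimate of the probability unnecessary.

Relation (6) is asserted in [5] without further argument. It does not follow from right continuity of distribution functions, because $x_N$ changes with $N$. The next example shows that (6), and the theorem itself, can fail without (iv).

EXAMPLE 1

Take $\mathcal X=[-1,1]$, $m=1$, $F(x)=-x$, $g(x,\omega)=x$ and $\vartheta(u)=([u]^+)^2$. Assumptions (i)–(iii) hold, and (iv) fails only at $x=0$. For $N\ge1$ we have $x_N=1/(2N)$, so that

$$\delta_N=\frac1{4N^2}\to0,\qquad \alpha(N)=\frac1{4N}\to0.$$

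Nevertheless $\varepsilon(N)=1$ for all these $N$, and the left-hand side of (6) equals $1$ as well. In our proof, (iv) is used once, to obtain the continuity of $p$.

## 3 Conclusions

Under the assumptions of Theorem 1, the violation probability and the expected penalty are continuous functions with the same zeros on a compact set. Dini's theorem then gives both limits for the penalty problem through the single inequality (5). The rest of the theorem is Hölder's inequality and the substitution of each optimal solution into the other problem.

We know of no shorter proof. The detailed comparison above is with the 2008 version of [5]; the proofs in its journal revision and in [2, 3, 4, 6] have not been compared line by line.
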